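# A short proof for the copula-based order-selection test for independence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kiwitt and Neumeyer (2008) test the independence of two random variables with continuous distribution functions by selecting the order of a cosine series estimator of their copula density. Their main theorem gives the limit of the acceptance probability under independence. We derive this theorem from a single elementary estimate: mixed moments of fixed even order of the normalized coefficients are Gaussian up to an error $O(1/n)$, uniformly over all frequencies below the sample size $n$. Markov's inequality and a union bound then control the high orders. For all three truncation rules considered by these authors the proof needs weaker growth conditions, and it permits $n$ estimated coefficients. We also show that their separate closed formula for the limiting probability is not exact, and give bounds to replace it.

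AMS Classification: 62G10, 62G20, 60F05

Keywords and Phrases: copula density, method of moments, order-selection test, random permutation, test for independence

## 1 Introduction

Two random variables $X$ and $Y$ with continuous distribution functions are independent exactly when their copula is the uniform distribution on the unit square; see Nelsen (2006) for background. The hypothesis

$$H_0:\ X \text{ and } Y \text{ are independent} \tag{1.1}$$

can therefore be examined by expanding the copula density in an orthogonal series and letting the data decide whether any nonconstant term is needed. Kallenberg and Ledwina (1999) constructed data-driven rank tests from Legendre polynomials. Kiwitt and Neumeyer (2008) combined the cosine basis with the order-selection principle of Eubank and Hart (1992). Their main result, Theorem 3.3, says that under $H_0$ the probability of selecting order zero converges to the corresponding probability for independent normal coefficients. The purpose of this paper is a short proof of that theorem.

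The original proof first treats a statistic built from the unobservable independent pairs $(F_X(X_i),F_Y(Y_i))$. This step uses a multivariate Berry–Esseen theorem and a blocking argument with bounds for maxima inside the blocks [following Hart (1997, chapter 7)]. The result is then transferred to the ranks by Taylor expansions, which produce a family of remainder terms and restrict the number of coefficients. We know of no other proof. The closest related result is due to Hart (2008), who considers a different, rank-based order-selection statistic in regression. He also reduces the problem to independent data, for which he cites the limit theorem, and then bounds the difference.

We work with the ranks throughout. Under $H_0$ the coefficients are linear statistics of one uniform random permutation, so their moments can be computed directly. One estimate for these moments gives both the joint limit of the low orders and the negligibility of the high orders. The auxiliary statistic, the Taylor remainders, the blocking and the Berry–Esseen theorem are not needed, and neither is a central limit theorem for rank statistics.

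The techniques are classical. Computing permutation moments by sorting indices according to their coincidences goes back to Wald and Wolfowitz (1944); see also Hoeffding (1951). Hart (2008, appendix A.1) uses the vanishing of cosine sums to simplify sums over distinct indices, as we do. The separation of low and high orders is that of Eubank and Hart (1992), and summing fourth-moment bounds is Cantelli's argument for the strong law of large numbers. Our observation is that the error in the permutation moments is uniform in the frequencies and small enough to be summed over all admissible orders.

Section 2 expresses the coefficients through a random permutation, and section 3 states the moment estimate and the limit theorem. Section 4 concerns the evaluation of the limit, where Theorem 3.4 of Kiwitt and Neumeyer (2008) needs correction. The appendix contains the proofs; A.1 and A.2 form the complete proof of the main theorem.

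## 2 The orthogonal series estimator and its coefficients

Throughout, $(X_1,Y_1),\dots,(X_n,Y_n)$ are independent copies of $(X,Y)$, and the marginal distribution functions $F_X,F_Y$ are continuous. Write $F_{X,n},F_{Y,n}$ for their empirical versions and put $\varphi_\ell(u)=\sqrt2\cos(\pi\ell u)$ for $\ell\in\mathbb N=\{1,2,\dots\}$. The estimator of order $m$ for the copula density is

$$\hat\gamma(u,v)=1+\sum_{(\ell,k)\in G_m}\hat a_{\ell k}\,\varphi_\ell(u)\varphi_k(v),\qquad 
\hat a_{\ell k}=\frac1n\sum_{i=1}^n\varphi_\ell(F_{X,n}(X_i))\,\varphi_k(F_{Y,n}(Y_i)).$$

Here $G_m=\{(\ell,k)\in\mathbb N^2\mid g(\ell,k)\le m\}$, and $g$ is always one of the three truncation rules

$$g(\ell,k)=\max(\ell,k),\qquad g(\ell,k)=\ell+k-1,\qquad g(\ell,k)=\ell k. \tag{2.1}$$

For $m\ge1$ the number $K(m)=|G_m|$ of coefficients equals, respectively,

$$m^2,\qquad \frac{m(m+1)}2,\qquad \sum_{\ell=1}^m\Big\lfloor \frac m\ell\Big\rfloor\ \ge\ \frac m2\log m, \tag{2.2}$$

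and $K(0)=0$. In each case $G_m\subset\{1,\dots,m\}^2$. Since $g(m,1)=m$, the function $K$ is strictly increasing and $K(m)\ge m$.

Almost surely there are no ties. Let $\sigma(i)$ be the $Y$-rank of the observation whose $X$-rank is $i$. Then

$$W_{\ell k}:=\sqrt n\,\hat a_{\ell k}=\frac1{\sqrt n}\sum_{i=1}^n\varphi_\ell\Big(\frac in\Big)\varphi_k\Big(\frac{\sigma(i)}n\Big). \tag{2.3}$$

Under $H_0$ the two rank vectors are independent and uniformly distributed, so $\sigma$ is a uniform random permutation of $\{1,\dots,n\}$.

We use only three properties of the basis. For $1\le\ell,\ell'<n$,

$$|\varphi_\ell|\le\sqrt2,\qquad \Big|\sum_{i=1}^n\varphi_\ell\Big(\frac in\Big)\Big|\le\sqrt2,\qquad 
\Big|\sum_{i=1}^n\varphi_\ell\Big(\frac in\Big)\varphi_{\ell'}\Big(\frac in\Big)-n\delta_{\ell\ell'}\Big|\le2. \tag{2.4}$$

The last two follow from $2\cos x\cos y=\cos(x-y)+\cos(x+y)$ and the identity

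$$\sum_{i=1}^n\cos\frac{\pi hi}{n}=\frac{\sin(\pi h+\frac{\pi h}{2n})}{2\sin\frac{\pi h}{2n}}-\frac12=\frac{(-1)^h-1}2,\qquad h=1,\dots,2n-1.$$

## 3 The test for independence and its asymptotic distribution

Fix $\lambda>1$. Let $\kappa_n\to\infty$ bound the number of coefficients, so that the largest admissible order is $M_n=\max\{m\mid K(m)\le\kappa_n\}$. Let $Z_{\ell k}$ $(\ell,k\in\mathbb N)$ be independent standard normal variables. The selected order and its Gaussian counterpart are

$$\hat m_n(\lambda)=\operatorname*{arg\,max}_{0\le m\le M_n}\sum_{(\ell,k)\in G_m}(W_{\ell k}^2-\lambda),\qquad 
m(\lambda)=\operatorname*{arg\,max}_{m\ge0}\sum_{(\ell,k)\in G_m}(Z_{\ell k}^2-\lambda), \tag{3.1}$$

where the smallest maximizer is taken. The proof will show that $m(\lambda)$ exists almost surely. For $m\ge1$ put

$$V_{n,m}=\frac1{K(m)}\sum_{(\ell,k)\in G_m}W_{\ell k}^2,\qquad V_m=\frac1{K(m)}\sum_{(\ell,k)\in G_m}Z_{\ell k}^2,$$

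and let $T_n=\max_{1\le m\le M_n}V_{n,m}$ and $T=\sup_{m\ge1}V_m$. The test rejects $H_0$ if $\hat m_n(\lambda)>0$, that is, if $T_n>\lambda$.

Our growth condition is

$$\kappa_n=\begin{cases}o(n^2)&\text{for } g(\ell,k)=\max(\ell,k)\text{ and } g(\ell,k)=\ell+k-1,\\ o(n\log n)&\text{for } g(\ell,k)=\ell k.\end{cases} \tag{3.2}$$

By (2.2) it implies $M_n=o(n)$, which is the form in which we use it.

**Remark 3.1** *Kiwitt and Neumeyer (2008) require $\kappa_n=o(n^{2/3})$ and $\kappa_n=o(n^{1/2})$ in the two cases of (3.2), so all their sequences are covered. Condition (3.2) also admits $\kappa_n=n$, the value used in their simulations, which lies outside their assumptions.*

The proof rests on the following comparison of moments.

**Lemma 3.2** *For every $r\in\mathbb N$ there is a constant $C_r$ such that, under $H_0$, for all $n\ge r$ and all $\ell_1,k_1,\dots,\ell_r,k_r\in\{1,\dots,n-1\}$, not necessarily distinct,*

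$$\Big|E\Big[\prod_{j=1}^rW_{\ell_jk_j}\Big]-E\Big[\prod_{j=1}^rZ_{\ell_jk_j}\Big]\Big|\le\begin{cases}C_r\,n^{-1}& \text{if } r\text{ is even},\\ C_r\,n^{-1/2}&\text{if } r\text{ is odd}.\end{cases}$$

**Theorem 3.3** *Assume $H_0$ and continuous marginal distribution functions. Let $g$ be one of the rules (2.1), and let $\kappa_n\to\infty$ satisfy (3.2). Then for every $\lambda>1$ and every integer $j\ge0$,*

$$\lim_{n\to\infty}P(\hat m_n(\lambda)=j)=P(m(\lambda)=j).$$

*Moreover, $T_n$ converges in distribution to $T$.*

The case $j=0$ contains Theorem 3.3 of Kiwitt and Neumeyer (2008).

## 4 Evaluation of the limit

This section is not needed for Theorem 3.3, but it matters for the choice of critical values. Let $p_m=P(V_m>\lambda)$, which is a $\chi^2$ tail probability. Theorem 3.4 of Kiwitt and Neumeyer (2008) states that $P(m(\lambda)=0)$ equals

$$\exp\Big(-\sum_{m=1}^\infty\frac{p_m}m\Big). \tag{4.1}$$

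Spitzer's (1956) identity gives such a formula for random walks with identically distributed increments. The increments of the Gaussian criterion in (3.1), however, have $K(m)-K(m-1)$ degrees of freedom, and this number varies with $m$. The next proposition gives valid bounds and shows that (4.1) is not exact.

**Proposition 4.1** *Let $g$ be one of the rules (2.1), let $\lambda>1$, and put $q=(\lambda e^{1-\lambda})^{1/2}<1$.*

*(i) For every $M\in\mathbb N$,*

$$0\le P\Big(\max_{1\le m\le M}V_m\le\lambda\Big)-P(m(\lambda)=0)\le\sum_{m>M}p_m\le\frac{q^{K(M+1)}}{1-q}.$$

*(ii) For all sufficiently large $\lambda$, the probability $P(m(\lambda)=0)$ is strictly smaller than (4.1).*

The first probability in (i) involves only $M$ independent $\chi^2$ increments. Hence (i) reduces the limit to a finite-dimensional integral with an explicit error bound.

## A Proofs

Besides Markov's inequality and the continuous mapping theorem, we use two textbook facts about normal variables.

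*Isserlis' (1918) formula.* If $\xi_1,\dots,\xi_r$ are centered and jointly normal, then

$$E[\xi_1\cdots\xi_r]=\sum_{\mathcal P}\prod_{\{j,j'\}\in\mathcal P}E[\xi_j\xi_{j'}].$$

The sum runs over all pairings, i.e. partitions of $\{1,\dots,r\}$ into blocks of size two.

*The method of moments.* If all mixed moments of a sequence of random vectors of fixed dimension converge to those of a normal vector, then the sequence converges in distribution to that vector [Billingsley (1995), Theorems 29.4 and 30.2].

### A.1 Proof of Lemma 3.2

**I. Sums over distinct indices.** For real functions $f_1,\dots,f_b$ on $\{1,\dots,n\}$ define

$$D(f_1,\dots,f_b)=\sum_{i_1,\dots,i_b\ \text{distinct}}f_1(i_1)\cdots f_b(i_b),$$

with $D=1$ for $b=0$. Let $c\ge1$. Suppose that all the functions are bounded in absolute value by $c$, and that at least $s$ of them also satisfy $|\sum_if_\nu(i)|\le c$. We claim that

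$$D(f_1,\dots,f_b)=O(n^{b-s/2}), \tag{A.1}$$

with a constant depending only on $b$ and $c$.

We use induction on $b$. The claim is trivial for $s=0$, and in particular for $b=0$. For $s\ge1$ we may assume that $|\sum_if_b(i)|\le c$. Summing first over $i_b$ gives

$$D(f_1,\dots,f_b)=\Big(\sum_{i=1}^nf_b(i)\Big)D(f_1,\dots,f_{b-1})-\sum_{\nu=1}^{b-1}D(f_1,\dots,f_\nu f_b,\dots,f_{b-1}).$$

Each $D$ on the right has $b-1$ arguments bounded by $c^2$, and at least $\max(s-2,0)$ of them have sums bounded by $c^2$. By induction it is $O(n^{b-1-(s-2)/2})=O(n^{b-s/2})$. This proves (A.1).

**II. Expansion of the moment.** From here on the constants in $O(\cdot)$ depend only on $r$. Multiply out the product of the $r$ sums (2.3). Group the index tuples $(i_1,\dots,i_r)$ by the partition $\mathcal P=\{B_1,\dots,B_b\}$ of $\{1,\dots,r\}$ in which $j$ and $j'$ share a block exactly when $i_j=i_{j'}$. The permutation $\sigma$ maps $b$ distinct indices to a uniformly distributed $b$-tuple of distinct indices. Therefore

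$$E\Big[\prod_{j=1}^rW_{\ell_jk_j}\Big]=\sum_{\mathcal P}\frac{D_{\mathcal P}(\boldsymbol\ell)\,D_{\mathcal P}(\boldsymbol k)}{n^{r/2}\;n(n-1)\cdots(n-b+1)}, \tag{A.2}$$

where $D_{\mathcal P}(\boldsymbol\ell)=D(f_1,\dots,f_b)$ with $f_\nu(i)=\prod_{j\in B_\nu}\varphi_{\ell_j}(i/n)$, and $D_{\mathcal P}(\boldsymbol k)$ is defined in the same way.

Suppose that $\mathcal P$ is not a pairing and has $s$ blocks of size one. By (2.4), the bound (A.1) applies to both factors in the numerator, with $c=2^{r/2}$. So $\mathcal P$ contributes

$$O\big(n^{2b-s}\,n^{-r/2-b}\big)=O\big(n^{(b-s)-r/2}\big).$$

The integer $b-s$ counts the blocks of size at least two. It is strictly less than $r/2$ because $\mathcal P$ is not a pairing. The contribution is thus $O(n^{-1})$ for even $r$ and $O(n^{-1/2})$ for odd $r$.

Now let $\mathcal P$ be a pairing, so that $b=r/2$. Dropping the requirement of distinct indices in $D_{\mathcal P}(\boldsymbol\ell)$ adds $O(n^{b-1})$ bounded terms, and the unrestricted sum factorizes. The last bound in (2.4) gives

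$$D_{\mathcal P}(\boldsymbol\ell)=n^b\prod_{\{j,j'\}\in\mathcal P}\delta_{\ell_j\ell_{j'}}+O(n^{b-1}),$$

and likewise for $\boldsymbol k$. Hence $\mathcal P$ contributes

$$\prod_{\{j,j'\}\in\mathcal P}\delta_{\ell_j\ell_{j'}}\delta_{k_jk_{j'}}+O(n^{-1})=\prod_{\{j,j'\}\in\mathcal P}E[Z_{\ell_jk_j}Z_{\ell_{j'}k_{j'}}]+O(n^{-1})$$

to (A.2). The number of partitions depends only on $r$, so Isserlis' formula completes the proof. □

### A.2 Proof of Theorem 3.3

**I. High orders.** The variable $V_m-1$ is an average of $K=K(m)\ge m$ independent centered variables with variance $2$ and fourth moment $60$. Thus

$$E[(V_m-1)^4]=\frac{60K+12K(K-1)}{K^4}\le\frac{60}{m^2}. \tag{A.3}$$

Let $n\ge8$ and $1\le m<n$, so that all frequencies in $G_m$ are less than $n$. For $d=1,\dots,4$, the power $V_{n,m}^d$ is an average of products of $2d$ factors $W_{\ell k}$, and $V_m^d$ is the same average formed with the $Z_{\ell k}$. Lemma 3.2 gives $|E[V_{n,m}^d]-E[V_m^d]|\le C_{2d}/n$. By the binomial formula there is an absolute constant $C$ with

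$$E[(V_{n,m}-1)^4]\le\frac{60}{m^2}+\frac Cn. \tag{A.4}$$

Fix $M\in\mathbb N$ and take $n\ge8$ so large that $M\le M_n<n$. Markov's inequality and $\sum_{m>M}m^{-2}\le1/M$ yield

$$P(V_{n,m}\ge\lambda\text{ for some }M<m\le M_n)\le\frac1{(\lambda-1)^4}\Big(\frac{60}M+\frac{CM_n}n\Big), \tag{A.5}$$

$$P(V_m\ge\lambda\text{ for some }m>M)\le\frac{60}{(\lambda-1)^4M}. \tag{A.6}$$

The criteria in (3.1) vanish at $m=0$, and for $m\ge1$ they equal $K(m)(V_{n,m}-\lambda)$ and $K(m)(V_m-\lambda)$. Outside the events in (A.5) and (A.6), respectively, they are negative at every admissible $m>M$. Letting $M\to\infty$ in (A.6) shows in particular that $m(\lambda)$ exists almost surely.

Let $\hat m_n^M$ and $m^M$ be the smallest maximizers of the two criteria over $\{0,\dots,M\}$. We have shown that $P(\hat m_n(\lambda)\ne\hat m_n^M)$ and $P(m(\lambda)\ne m^M)$ are bounded by the right-hand sides of (A.5) and (A.6).

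**II. Low orders.** By Lemma 3.2 and the method of moments, $(W_{\ell k})_{(\ell,k)\in G_M}$ converges in distribution to $(Z_{\ell k})_{(\ell,k)\in G_M}$. The values of the Gaussian criterion at $0,\dots,M$ are almost surely distinct, since their differences have continuous distributions. The maximizer is locally constant wherever these values are distinct. Hence the continuous mapping theorem gives $P(\hat m_n^M=j)\to P(m^M=j)$.

Together with part I and $M_n=o(n)$, this implies

$$\limsup_{n\to\infty}\big|P(\hat m_n(\lambda)=j)-P(m(\lambda)=j)\big|\le\frac{120}{(\lambda-1)^4M}.$$

Letting $M\to\infty$ proves the first assertion.

For $j=0$ this assertion reads $P(T_n\le\lambda)\to P(T\le\lambda)$ for all $\lambda>1$. By (A.3) and (A.4), both $V_{M_n}$ and $V_{n,M_n}$ tend to $1$ in probability. They are lower bounds for $T$ and $T_n$, respectively, so $P(T_n\le\lambda)\to0=P(T\le\lambda)$ for $\lambda<1$. The distribution functions thus converge on a dense set, and $T$ is almost surely finite by (A.6). This proves the second assertion. □

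### A.3 Proof of Proposition 4.1

*Proof of (i).* We have $m(\lambda)=0$ exactly when $V_m\le\lambda$ for all $m\ge1$. This gives the first inequality and, by a union bound, the second. For $t=(1-1/\lambda)/2$, Markov's inequality gives

$$p_m\le e^{-t\lambda K(m)}E\big[e^{tK(m)V_m}\big]=\big(e^{-t\lambda}(1-2t)^{-1/2}\big)^{K(m)}=q^{K(m)}.$$

The third inequality follows because $K$ is integer-valued and strictly increasing.

*Proof of (ii).* All three rules have $K(1)=1$ and $K(2)\ge3$. As $\lambda\to\infty$, the normal tail satisfies

$$p_1=P(Z_{11}^2>\lambda)\sim\sqrt{2/(\pi\lambda)}\;e^{-\lambda/2},$$

whereas (i) gives $\sum_{m\ge2}p_m=O(\lambda^{3/2}e^{-3\lambda/2})=o(p_1^2)$. Hence (4.1) equals

$$\exp\big(-p_1+o(p_1^2)\big)=1-p_1+\tfrac12p_1^2+o(p_1^2).$$

For large $\lambda$ this exceeds $1-p_1=P(V_1\le\lambda)$, which is at least $P(m(\lambda)=0)$. □

## B References

P. Billingsley (1995). *Probability and Measure.* Third edition. Wiley, New York.

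R. L. Eubank and J. D. Hart (1992). *Testing goodness-of-fit in regression via order selection criteria.* Ann. Statist. 20, 1412–1425.

J. D. Hart (1997). *Nonparametric Smoothing and Lack-of-Fit Tests.* Springer, New York.

J. D. Hart (2008). *Smoothing-inspired lack-of-fit tests based on ranks.* In: Beyond Parametrics in Interdisciplinary Research: Festschrift in Honor of Professor Pranab K. Sen. IMS Collections 1, 138–155. arXiv:0805.2285.

W. Hoeffding (1951). *A combinatorial central limit theorem.* Ann. Math. Statist. 22, 558–566.

L. Isserlis (1918). *On a formula for the product-moment coefficient of any order of a normal frequency distribution in any number of variables.* Biometrika 12, 134–139.

W. C. M. Kallenberg and T. Ledwina (1999). *Data-driven rank tests for independence.* J. Am. Stat. Assoc. 94, 285–301.

S. Kiwitt and N. Neumeyer (2008). *Nonparametric copula density estimation: testing for independence and other applications.* Preprint 2008-02, Department Mathematik, Universität Hamburg.

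R. B. Nelsen (2006). *An Introduction to Copulas.* Second edition. Springer, New York.

F. Spitzer (1956). *A combinatorial lemma and its application to probability theory.* Trans. Amer. Math. Soc. 82, 323–339.

A. Wald and J. Wolfowitz (1944). *Statistical tests based on permutations of the observations.* Ann. Math. Statist. 15, 358–372.
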